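# Optimal Kernel Perceptron Rates in Product Space Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

The product space form perceptron of Tabaghi et al. is a kernel method that converges in $O(\varepsilon^{-2})$ steps at margin $\varepsilon$, under a norm assumption that the intended classifiers do not satisfy. We determine exactly when some kernel attains this rate, uniformly in the dimension, without the assumption. Only hyperbolic factors whose data radius exceeds $\log(1+\sqrt2)$ matter. With at most one such factor, the optimal rate is $\Theta(\varepsilon^{-2})$. With two or more, no kernel attains it, and the loss depends on the arithmetic of the weights of these factors. If the weights are linearly independent over $\mathbb Q$, the optimal rate is $\varepsilon^{-2-o(1)}$ at every radius. If they are dependent, for instance equal, every kernel loses a power of $\varepsilon$, and the optimal rate at large radius $r$ is $\varepsilon^{-\Theta(r)}$.

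## 1 Introduction

Products of Euclidean, spherical and hyperbolic spaces are used to embed data that have both hierarchical and cyclic structure (Gu et al., 2019). Tabaghi et al. (2021) introduced linear classifiers for these products. Such a classifier chooses a hyperplane in each factor and thresholds a weighted sum of the signed distances to them. They train it by a kernel perceptron or a kernel SVM. For $\mathbb E\times\mathbb S\times\mathbb H$, they prove that the perceptron makes $O(\varepsilon^{-2})$ updates on data with margin $\varepsilon$.

That theorem assumes $\|w_{\mathbb H}\|_2\le 1/R$, where $R$ bounds the Euclidean norms of the hyperbolic data. As its authors note, this conflicts with their definition of a classifier. Indeed, at curvature $-1$ a unit normal has $\|w_{\mathbb H}\|_2\ge1$, while $R>1$ unless every point is at the origin. It is therefore open whether the rate holds for the classifiers as defined, with their kernel or with any other.

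We answer this question for every product, every choice of weights and all radii. With one hyperbolic factor, a different kernel removes the assumption. With several, we prove lower bounds against all kernels. We match them up to a factor $\varepsilon^{-o(1)}$ for rationally independent weights, and up to a constant factor in the exponent for dependent weights and large radii.

The role of arithmetic has a simple explanation. In high dimension, a kernel can only describe the decision boundary through a bounded holomorphic function on a polydisc. Hyperbolic signed distance is an inverse hyperbolic sine, whose branch points $\pm i$ enter this polydisc when $\sinh r>1$. If the weights satisfy an integer relation, the analytic continuation of the boundary returns to the real domain as a second, false boundary. The kernel must change sign across one and not across the other, which is costly. Without a relation, the other branches are never real, and they can be included at almost no cost.

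Section 2 defines the problem, and Section 3 treats single space forms. Section 4 states the main results and proves the parts that explain this mechanism. The two longer proofs are in the Appendix.

## 2 Linear Classifiers and Kernel Margins

We rescale all curvatures to $0$ or $\pm1$, which leaves the classifiers unchanged. A geodesic radius $\rho$ at curvature $C<0$ becomes $r=\sqrt{-C}\,\rho$. We use the model
$$\mathbb H^d=\{(x_0,\bar x):[x,x]=-1,\ x_0>0\},\qquad [w,x]=-w_0x_0+\langle\bar w,\bar x\rangle .$$
The data lie in $X=X_1\times\dots\times X_K$, and each factor is of one of three kinds.

| Kind | Domain $X_k$ | Normal | Signed distance $\delta_k$ |
|---|---|---|---|
| Euclidean | unit ball of $\mathbb R^{d_k}$ | $\langle w_k,w_k\rangle=1$ | $\langle w_k,x_k\rangle$ |
| Spherical | $\mathbb S^{d_k}$ | $\langle w_k,w_k\rangle=1$ | $\operatorname{asin}\langle w_k,x_k\rangle$ |
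| Hyperbolic | ball of radius $r_k$ about $(1,0)\in\mathbb H^{d_k}$ | $[w_k,w_k]=1$ | $\operatorname{asinh}[w_k,x_k]$ |

**Definition 1** (Tabaghi et al., 2021). Fix weights $\alpha_k>0$. A linear classifier on $X$ is the sign of
$$f_w(x)=b+\sum_{k=1}^K\alpha_k\,\delta_k(w_k,x_k),\qquad w=(b,w_1,\dots,w_K),\quad b\in\mathbb R .$$
A finite labeled set $S\subset X\times\{\pm1\}$ is *$\varepsilon$-separable* if some $w$ satisfies $yf_w(x)\ge\varepsilon$ for all $(x,y)\in S$.

**Definition 2.** For a map $\Phi$ from $X$ to the unit ball of a real Hilbert space, let
$$\gamma(\Phi,S)=\max_{\|W\|\le1}\ \min_{(x,y)\in S}y\langle W,\Phi(x)\rangle .$$
For dimensions $d=(d_1,\dots,d_K)$, put
$$N_d(\varepsilon)=\inf_\Phi\ \sup_{S\ \varepsilon\text{-separable}}\gamma(\Phi,S)^{-2},\qquad N(\varepsilon)=\sup_dN_d(\varepsilon).$$

The map $\Phi$ may depend on $\varepsilon$, the weights, the radii and the dimensions. It need not be continuous, invariant, or additive over the factors.

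The quantity $\gamma^{-2}$ is what the convergence proof of Tabaghi et al. bounds, and it is the squared norm of the hard-margin SVM solution. It also determines the number of updates of the perceptron that adds $y\Phi(x)$ to $W$ whenever $y\langle W,\Phi(x)\rangle<1$. After $M$ updates from $W=0$ we have $M\gamma\le\|W\|\le\sqrt{3M}$, and at termination $\gamma\ge1/\|W\|$. So this perceptron makes between $\gamma^{-2}/3$ and $3\gamma^{-2}$ updates. Our lower bounds concern these quantities. They do not apply to non-kernel learners, or to a perceptron that may stop at an arbitrarily small margin.

Throughout, the kinds, weights and radii are fixed, $\varepsilon\to0$, and $T=\log(1/\varepsilon)$. Positive constants $c,C$ never depend on $\varepsilon$, $d$, $x$ or $w$.

The usual shattering argument gives
$$N(\varepsilon)\ge c\,\varepsilon^{-2}.\tag{1}$$
Indeed, $n$ points in orthogonal directions of one factor can be labeled arbitrarily with margin $c/\sqrt n$. If $\Phi$ has margin $\gamma$ for all these labelings, averaging over them gives $n\gamma\le\mathbf E\|\sum_iy_i\Phi(x_i)\|\le\sqrt n$.

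## 3 Kernel Representations in Space Forms

For a real function $g(x,w)$, let $\|g\|$ be the infimum of $\sup_x\|\Phi(x)\|\cdot\sup_w\|\Psi(w)\|$ over all factorizations $g=\langle\Phi(x),\Psi(w)\rangle$. This is the $\gamma_2$ norm (see Linial et al., 2007). It dominates the supremum norm, and equals it for functions of $w$ alone. Direct sums show that it is countably subadditive, and tensor products show that it is submultiplicative. We use two consequences.

* **(N1)** If $\|g\|\le B$ and $\operatorname{sgn}(f_w(x))\,g(x,w)\ge\eta$ whenever $|f_w(x)|\ge\varepsilon$, then $N_d(\varepsilon)\le2+2(B/\eta)^2$.
* **(N2)** Let $\|g_1\|,\dots,\|g_p\|\le\frac12$. For each $w$, let $F_w$ be holomorphic on the unit polydisc, bounded by $B$, and real at real points. Then $\|F_w(g_1,\dots,g_p)\|\le2^pB$.

Property (N2) follows from Cauchy's estimates. In (N1) it suffices to consider those $w$ for which $f_w$ vanishes somewhere on $X$. The other classifiers are constant, and one extra constant feature handles them. We make this restriction in all upper bounds.

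### 3.1 Euclidean and Spherical Spaces

Clearly $\|\langle w,x\rangle\|\le1$. The Taylor coefficients of $\operatorname{asin}$ are nonnegative, so $\|\operatorname{asin}\langle w,x\rangle\|\le\pi/2$. This is the representation used by Tabaghi et al.

### 3.2 Hyperbolic Spaces

Write a unit normal as $w=(-\sinh s,\ v\cosh s)$ with $\|v\|_2=1$, and put
$$a=[w,x]=x_0\sinh s+\langle v,\bar x\rangle\cosh s,\qquad u=\operatorname{asinh}a.\tag{2}$$
Here $u$ and $s$ are the signed distances of $x$ and of the origin from the hyperplane. On the ball of radius $r$ we therefore have
$$|u-s|\le r,\qquad \|a/\cosh s\|\le\cosh r+\sinh r=e^r.\tag{3}$$
Let $r_*=\log(1+\sqrt2)$, so that $\sinh r_*=1$.

**Lemma 3.** If $r\le r_*$, then $\|u-s\|$ is at most an absolute constant.

*Proof.* We have $1\le x_0\le\sqrt2$. The vector $(\bar x,\sqrt2(\sqrt2-x_0))$ has squared norm $x_0^2-1+2(\sqrt2-x_0)^2$. This is convex in $x_0$ and at most $1$ at both endpoints. Put $B=\sqrt2\sinh s$. The inner product of this vector with $(v\cosh s,-\sinh s/\sqrt2)$ is $a-B$. Hence
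$$a=B+At,\qquad\|t\|\le1,\qquad A^2=1+\tfrac34B^2 .$$

Set $\rho=A/\sqrt{1+B^2}\le1$ and $\cos\vartheta=-B/\sqrt{1+B^2}$, with $0<\vartheta<\pi$. Integrating the generating function of the Legendre polynomials $P_n$ gives
$$\operatorname{asinh}(B+At)=\operatorname{asinh}B+\sum_{n\ge0}\frac{P_n(\cos\vartheta)\,\rho^{n+1}}{n+1}\,t^{n+1}.$$
If $|B|\le1$, then $\sin\vartheta\ge1/\sqrt2$, and we use Bernstein's inequality $|P_n(\cos\vartheta)|\le(2/(\pi n\sin\vartheta))^{1/2}$ (Szegő, 1975, Theorem 7.3.3). If $|B|>1$, then $\rho^2\le7/8$, and we use $|P_n|\le1$. In both cases the coefficients are $O(n^{-3/2})$, uniformly in $w$. So the expansion holds on $[-1,1]$, and the series has bounded norm. Finally, $|\operatorname{asinh}B-s|\le\log\sqrt2$. ∎

## 4 Kernel Classifiers in Product Space Forms

Call a factor *large* if it is hyperbolic and $r_k>r_*$. Number the large factors $1,\dots,m$, and write $\alpha=(\alpha_1,\dots,\alpha_m)$. We call $\alpha$ *dependent* if $\langle\alpha,j\rangle=0$ for some nonzero $j\in\mathbb Z^m$, and *independent* otherwise.

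**Theorem 4.** For every product space form, the following hold as $\varepsilon\to0$.

* **(a)** If $m\le1$, then $N(\varepsilon)=\Theta(\varepsilon^{-2})$.
* **(b)** If $m\ge2$ and $\alpha$ is independent, then $N(\varepsilon)=\varepsilon^{-2-o(1)}$, but $\varepsilon^2N(\varepsilon)\to\infty$.
* **(c)** If $\alpha$ is dependent, then $N(\varepsilon)\ge\varepsilon^{-2-c}$ for some $c>0$ and all small $\varepsilon$.

**Theorem 5.** Let $\alpha$ be dependent. There are $c_\alpha,r_\alpha>0$, depending only on $\alpha$, with the following property. If the large factors have radius $r\ge r_\alpha$, then for all small $\varepsilon$,
$$\varepsilon^{-c_\alpha r}\ \le\ N(\varepsilon)\ \le\ \varepsilon^{-(2^{m+1}+15m)(r+3)}.$$

For example, on $\mathbb H^d\times\mathbb H^d$ the optimal dimension-free exponent is $\Theta(r)$ for the weights $(1,1)$, and exactly $2$ for the weights $(1,\sqrt2)$. The asymptotics are not uniform in the weights.

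The upper bounds in Theorems 4(b) and 5 come from a single construction, given in Appendix A. The lower bound in Theorem 5 is proved in Appendix B. We prove the remaining claims in this section.

**Related work.** Cho et al. (2019), Weber et al. (2020) and Chien et al. (2021) study large-margin classifiers in one hyperbolic space, where the boundary is linear in the ambient coordinates. We know of no earlier lower bound beyond (1) for arbitrary kernels on product space forms.

The closest general upper bound technique approximates the score itself. Shalev-Shwartz, Shamir and Sridharan (2010) approximate a sigmoid of slope $L$ with squared kernel norm $\exp(O(L\log(L/\varepsilon)))$. Here the slope is $\sinh r$, so a bound of this type has an exponent of order $e^r$. We represent only the sign of the score.

Three ingredients of our proofs are borrowed. Reducing arbitrary kernels to zonal polynomials by averaging is the method of Daniely, Linial and Shalev-Shwartz (2014), who apply it to agnostic learning of halfspaces. The polynomials with geometrically spaced zeros in Appendix A follow Newman (1964). Their use for sign representation goes back to Beigel, Reingold and Spielman (1995); see Klivans and Servedio (2008) for margins and Sherstov (2013) for converse results. The sum over branches in Appendix A is a classical Poincaré series.

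### 4.1 At Most One Large Factor

Use the notation (2) in each large factor. Then
$$f_w(x)=z(x,w)+\sum_{k=1}^m\alpha_k(u_k-s_k),\qquad\|z\|\le C.\tag{4}$$
To see the bound, note that by Section 3, $z$ is a function of bounded norm plus a function of $w$ alone. The latter is bounded, by (3) and because $f_w$ vanishes somewhere.

*Proof of Theorem 4(a).* The lower bound is (1). If $m=0$, apply (N1) to $f_w$. If $m=1$, let
$$g=\frac{\sinh u_1-\sinh(s_1-z/\alpha_1)}{\cosh s_1}=\frac{a_1}{\cosh s_1}-\tanh s_1\cosh\frac z{\alpha_1}+\sinh\frac z{\alpha_1}.$$
The second expression gives $\|g\|\le e^{r_1}+e^{\|z\|/\alpha_1}$. By the mean value theorem, the first equals $f_w\cosh\xi/(\alpha_1\cosh s_1)$ for some $\xi$ with $|\xi-s_1|\le C$. Thus $g$ has the sign of $f_w$, and $|g|\ge c|f_w|$. Now apply (N1). ∎

### 4.2 From Kernels to Holomorphic Functions

Put $L_k=\sinh r_k$, and fix $b\in\mathbb R$ and $0<\varrho<1$. For $a\in\mathbb R^m$, let
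$$f(a)=b+\sum_{k=1}^m\alpha_k\operatorname{asinh}a_k .$$
A *separator with margin $\gamma$* is a holomorphic function $F$ on the polydisc $\{|a_k|<\varrho L_k\}$ that is bounded by $1$, is real at real points, and satisfies
$$\operatorname{sgn}(f(a))\,F(a)\ge\gamma\quad\text{at all real points with }|f(a)|\ge2\varepsilon .$$

**Lemma 6.** Let the large factors have dimension $n\ge3$, and let $0<\gamma<N_d(\varepsilon)^{-1/2}$. Then there is a separator with margin $\gamma-2me^{-(n-1)(1-\varrho)^2/8}$.

*Proof.* Choose $\Phi$ with margin at least $\gamma$ on all $\varepsilon$-separable sets. In every factor that is not large, fix a point and a normal with $\delta_k=0$.

Let $p\mapsto\hat p$ be a Borel rounding of $\mathbb S^{n-1}$ to a finite net. For $p,v\in(\mathbb S^{n-1})^m$, define a point $x(p)$ with components $(\cosh r_k,L_k\hat p_k)$, and a classifier $w(v)$ with normals $(0,\hat v_k)$ and bias $b$. If the net is fine enough, $f_{w(v)}(x(p))$ is within $\varepsilon$ of $f(a)$, where $a_k=L_k\langle p_k,v_k\rangle$. For each $v$, the points $x(p)$ with $|f_{w(v)}|\ge\varepsilon$ form a finite $\varepsilon$-separable set. So there is a Borel function $\Psi$, taking finitely many values in the unit ball, such that
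$$\operatorname{sgn}(f(a))\,\langle\Phi(x(p)),\Psi(v)\rangle\ge\gamma\quad\text{whenever }|f(a)|\ge2\varepsilon.\tag{5}$$

We use two standard facts about spherical harmonics (Atkinson and Han, 2012, Chapter 2). First, averaging over $\{v:\langle p,v\rangle=t\}$ multiplies a harmonic of degree $\mu$ by the normalized Gegenbauer polynomial $Z_\mu(t)$. Second,
$$Z_\mu(t)=\mathbf E\big(t+i\xi\sqrt{1-t^2}\big)^\mu,$$
where $\xi$ is a coordinate of a uniform point of $\mathbb S^{n-2}$.

Expand $\Phi(x(\cdot))$ and $\Psi$ in products of harmonics. The rotation-invariant average of the inner product in (5), over pairs with $\langle p_k,v_k\rangle=t_k$, is
$$\sum_{\mu\in\mathbb N^m}c_\mu\prod_kZ_{\mu_k}(t_k).$$
Here $c_\mu$ is the $L^2$ inner product of the two components of multidegree $\mu$. By Cauchy–Schwarz, $\sum_\mu|c_\mu|\le1$.

Define $\tilde Z_\mu$ by restricting the expectation above to the event $|\xi|\le(1-\varrho)/2$. Since $\xi$ is symmetric, $\tilde Z_\mu$ is a real polynomial. It is bounded by $1$ for complex $|t|\le\varrho$, because $\varrho+\sqrt2(1-\varrho)/2\le1$. For real $t\in[-1,1]$ the integrand has modulus at most $1$, so the standard spherical cap bound gives
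$$|Z_\mu(t)-\tilde Z_\mu(t)|\le\Pr\big(|\xi|>\tfrac{1-\varrho}2\big)\le2e^{-(n-1)(1-\varrho)^2/8}.$$
Thus $F(a)=\sum_\mu c_\mu\prod_k\tilde Z_{\mu_k}(a_k/L_k)$ is the required separator. ∎

With $n=\lceil CT\rceil$, the error in Lemma 6 is smaller than any prescribed power of $\varepsilon$. It therefore suffices to bound the margins of separators. Since $L_k>1$, we can choose $\varrho<1$ and $\tau>0$ with $\cosh\tau<\varrho L_k$ for all $k\le m$. As $|\sinh u|\le\cosh(\operatorname{Re}u)$,
$$|\operatorname{Re}u|\le\tau\quad\Longrightarrow\quad|\sinh u|<\varrho L_k.\tag{6}$$
This is the only place where the lower bounds use $r_k>r_*$.

### 4.3 Independent Weights

*Proof of the lower bound in Theorem 4(b).* Take $b=0$ and set $a_3=\dots=a_m=0$. If the claim fails, Lemma 6 gives separators $F_\varepsilon$ with margin $c\varepsilon$ along a sequence $\varepsilon\to0$. By Montel's theorem, we may assume that $F_\varepsilon\to F$ locally uniformly. Comparing the values at $(0,\pm\sinh(2\varepsilon/\alpha_2))$ gives $\partial_2F(0,0)>0$.

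Let $\Gamma(\zeta)=(\sinh\alpha_2\zeta,-\sinh\alpha_1\zeta)$. For small real $\zeta$, the function $F_\varepsilon$ changes sign within $O(\varepsilon)$ of $\Gamma(\zeta)$, so $F(\Gamma(\zeta))=0$. By (6) and the identity theorem, $F\circ\Gamma$ vanishes on a strip around the imaginary axis. Taking $\zeta=i\pi l/\alpha_2$ gives
$$F\big(0,-i\sin(\pi l\alpha_1/\alpha_2)\big)=0\qquad(l\in\mathbb Z).$$
Since $\alpha_1/\alpha_2$ is irrational, $F(0,\cdot)$ has infinitely many zeros in $[-i,i]$, a compact subset of its disc. Hence it vanishes identically, which contradicts $\partial_2F(0,0)>0$. ∎

### 4.4 Dependent Weights

Choose $j\in\mathbb Z^m$ with coprime entries and $\langle\alpha,j\rangle=0$. Some entry is odd, say $j_1$. Put
$$b=-\frac{\alpha_1\tau}2,\qquad\varepsilon'=\frac{8\varepsilon}{\alpha_1\tau},\qquad h=\tau\min\Big\{\frac1{8\|j\|_\infty},\ \frac{\alpha_1}{4\sum_k\alpha_k|j_k|}\Big\},\qquad I=[-h,h].$$
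For a separator $F$ with margin $\gamma>0$, define
$$J(y,\zeta)=F\Big(\sinh\big((\tfrac\tau2+\tfrac{\tau y}4)e_1+\zeta j\big)\Big),$$
where $\sinh$ acts coordinatewise. By (6), $J$ is holomorphic and bounded by $1$ near the set $|y|\le1$, $|\operatorname{Re}\zeta|\le2h$.

Let $y\in[-1,1]$ and $\zeta\in I$. At $(y,\zeta)$, the argument of $F$ is a real point with $f=\alpha_1\tau y/4$. Replacing $\zeta$ by $\zeta+i\pi$ multiplies its $k$th coordinate by $(-1)^{j_k}$. The result is again a real point, and there
$$f=-\alpha_1\tau-\frac{\alpha_1\tau y}4+\zeta\sum_k(-1)^{j_k}\alpha_kj_k\le-\frac{\alpha_1\tau}2 .$$
Thus, for small $\varepsilon$, all $\zeta\in I$ and real $y$,
$$\operatorname{sgn}(y)J(y,\zeta)\ge\gamma\ \ \text{if }\varepsilon'\le|y|\le1,\qquad J(y,\zeta+i\pi)\le-\gamma\ \ \text{if }|y|\le1.\tag{7}$$
The segment $\{0\}\times I$ lies on the decision boundary. The segment $\{0\}\times(I+i\pi)$ lies on the false boundary described in the introduction.

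*Proof of Theorem 4(c).* Consider the rectangle $|\operatorname{Re}\zeta|<2h$, $-1<\operatorname{Im}\zeta<\pi+1$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $\theta\in(0,1)$ with the following property. If a holomorphic function is bounded by $1$ on the rectangle and by $\eta\le1$ on one of the segments $I$, $I+i\pi$, then it is bounded by $\eta^\theta$ on the other.

Write $J=\sum_lJ_l(\zeta)y^l$, so that $|J_l|\le1$. For $\zeta\in I$, the function $J(\cdot,\zeta)$ has a zero in $[-\varepsilon',\varepsilon']$, so $|J_0|\le2\varepsilon'$ on $I$. Hence $|J_0|\le\eta:=(2\varepsilon')^\theta$ on $I+i\pi$.

On $I+i\pi$, (7) gives $J_0+J_1y-2y^2<0$ for $|y|\le\frac12$. Taking $y=\pm\sqrt\eta$ yields $|J_1|\le3\sqrt\eta$. Applying the property again gives $|J_1|\le(3\sqrt\eta)^\theta$ on $I$. Therefore
$$2\gamma\le J(\varepsilon',0)-J(-\varepsilon',0)\le2\varepsilon'|J_1(0)|+4\varepsilon'^3\le C\varepsilon^{1+\theta^2/2}.$$
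Lemma 6 now gives $N(\varepsilon)\ge c\,\varepsilon^{-2-\theta^2}$. ∎

**Remark.** The lower bounds in Theorems 4(b), 4(c) and 5 use factors of dimension only $O(\log(1/\varepsilon))$. For a polynomial loss, this order is necessary. By volume comparison, a ball of fixed radius in $\mathbb H^n$ is covered by $e^{O(n)}$ balls of radius $r_*$. Applying Lemma 3 about each center gives $\|f\|\le e^{O(n)}$, and so $N_d(\varepsilon)\le e^{O(n)}\varepsilon^{-2}$.

## Appendix A. Proof of the Upper Bounds in Theorems 4(b) and 5

Let $r=\max_{k\le m}r_k$ and $Y=r+2$, and fix an integer $q\ge1$. Put $\nu=1$ if $\alpha$ is independent, and $\nu=2^mq$ otherwise. We show that, for small $\varepsilon$,
$$N(\varepsilon)\le\varepsilon^{-2\nu-15mY^2/q}.\tag{8}$$
Since $q$ is arbitrary, this gives the upper bound in Theorem 4(b). Taking $q=\lceil Y\rceil$ gives the one in Theorem 5. Constants below may depend on $q$.

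**Step 1: distant hyperplanes.** We have $x_0+\langle v,\bar x\rangle\ge e^{-r}$. So, as $s\to+\infty$, (2) gives
$$u-s=\log(x_0+\langle v,\bar x\rangle)+O(e^{-2s}),$$
and there is a symmetric formula as $s\to-\infty$. Clipping each $s_k$ to $[-T,T]$, while keeping $v_k$ and $z$, therefore changes (4) by $O(\varepsilon^2)$. We may thus assume $|s_k|\le T$, provided we treat all data points with $|f|\ge\varepsilon/2$. Note that $|f|\le C$ on $X$.

**Step 2: two polynomials.** Let $\Delta=\varepsilon^{-1/(2q)}$. If $\alpha$ is independent, put $P(y)=Q(y)=y$. Otherwise put
$$P(y)=y\prod_{l=1}^{q-1}\big(y^2+\Delta^{-4l}\big),\qquad Q(y)=\prod_{l=1}^q\big(y^2+\Delta^{-4l+2}\big).$$
In both cases $P$ and $Q$ are monic, and their zeros tend to $0$ with $\varepsilon$.

In the dependent case, $Q(y)\ge\varepsilon^q$ and $|P(y)|\ge\varepsilon^{q-1}|y|$ for real $y$. Replace each sum in the two products by the larger of its terms. This changes $|P|/Q$ by a factor of at most $2^q$. The new ratio equals $1,\Delta,1,\dots,\Delta,1$ at $|y|=1,\Delta^{-1},\dots,\Delta^{-2q}=\varepsilon$, and it is monotone between these points. It equals $1/|y|$ for $|y|\ge1$, and $|y|/\varepsilon$ for $|y|\le\varepsilon$. Hence
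$$|P|\le C\Delta\,Q\ \text{ on }\mathbb R,\qquad |P(y)|\ge c\,Q(y)\ \text{ for }\varepsilon/2\le|y|\le C.\tag{9}$$

**Step 3: a product over branches.** For $j\in\mathbb Z^m$ and $u\in\mathbb C^m$, let
$$(\sigma_ju)_k=(-1)^{j_k}u_k+i\pi j_k .$$
These maps form a group whose orbits are the fibers of $u\mapsto(\sinh u_k)_k$. Write $|j|=\|j\|_\infty$. This size is preserved by inversion in the group and is subadditive under composition.

Let $\ell(u,z)=z+\sum_k\alpha_k(u_k-s_k)$, so that $\ell=f$ at data points. We call the affine functions
$$\ell\circ\sigma_j=z+\sum_k\alpha_k\big((-1)^{j_k}u_k-s_k\big)+i\pi\langle\alpha,j\rangle$$
*branches*. A branch is determined by $j\bmod2$ and $\langle\alpha,j\rangle$, and we call it *real* if $\langle\alpha,j\rangle=0$. There are at most $2^m$ real branches. If $\alpha$ is independent, $\ell$ is the only one.

Let $\mathcal L(H)$ be the set of distinct branches with $|j|\le H$. Choose a constant integer $H$ so large that $\mathcal L(H)$ contains every real branch and
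$$\frac{2Y^2}q\log\Big(1+\frac{H^2}{Y^2}\Big)\ge\nu+1.\tag{10}$$
Define
$$G=P(\ell)\prod_{\ell'\in\mathcal L(2H)\setminus\{\ell\}}Q(\ell'),$$
a polynomial in $(u,z)$ of constant degree $D$. We claim that, at every data point with $|f|\ge\varepsilon/2$,
$$\operatorname{sgn}(f)\,G(u,z)\ge c\,\varepsilon^\nu,\qquad |G(\sigma_ju,z)|\le T^C\Delta\,|G(u,z)|\quad\text{for }|j|\le H.\tag{11}$$

The non-real branches in $G$ form conjugate pairs under $j\mapsto-j$, and their imaginary parts are nonzero constants. Their total contribution to $G$ is therefore positive and at least $c$. The lower bounds on $|P|$ and $Q$ in Step 2 then give the first inequality.

For the second, note that composition with $\sigma_j$ maps $\mathcal L(2H)$ injectively to a set that contains $\mathcal L(H)$ and lies in $\mathcal L(3H)$. So every real branch occurs exactly once in $G\circ\sigma_j$, as it does in $G$. The non-real branches have modulus $O(T)$ and contribute at most $T^C$. Among the real factors, the only possible changes are that $P(\ell)$ becomes $Q(\ell)$ and that one $Q(\ell')$ becomes $P(\ell')$. In the dependent case these cost a factor of at most $C\Delta$, by (9). In the independent case $P=Q$. This proves (11).

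**Step 4: a weight favoring the real branch.** Put
$$\kappa_k=|s_k|+2Y,\qquad\omega_k(u)=\frac{\kappa_kY}{\kappa_k^2-u^2},\qquad M=\Big\lceil\frac{4Y^2T}q\Big\rceil,\qquad\Omega(u)=\prod_k\omega_k(u_k)^M,$$
and let $\beta_j=\prod_k(1+j_k^2/Y^2)^{-M/2}$.

At a data point, (3) gives $Y\le\kappa_k-|u_k|\le3Y$. Factoring $\kappa_k^2-u^2$ and using $\pi>3$, we obtain
$$\Omega(u)\ge6^{-mM},\qquad|\Omega(\sigma_ju)|\le\beta_j\,\Omega(u).\tag{12}$$

Next let $A_k=2e^r\cosh s_k$, and consider complex $u$ with $|\sinh u_k|<A_k$. Then $|\operatorname{Re}u_k|\le\operatorname{asinh}A_k\le|s_k|+Y$, and the same factorization gives
$$|\omega_k(u_k)|\le\big(1+(\operatorname{Im}u_k)^2/Y^2\big)^{-1/2}.$$
Every orbit has a representative with $|\operatorname{Im}u_k|\le\pi/2$ for all $k$. For this representative,
$$|\Omega(\sigma_ju)|\le\beta_j,\qquad|G(\sigma_ju,z)|\le T^C(1+|j|)^D\quad\text{for }|z|\le C.\tag{13}$$

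The series $\sum_j(1+|j|)^D\prod_k(1+j_k^2/Y^2)^{-(D+2)/2}$ converges, and $M\ge D+2$ for small $\varepsilon$. Thus $\sum_j(1+|j|)^D\beta_j\le C$. Factoring out the remaining power $M-D-2$ gives the tail bounds
$$\sum_{j\ne0}\beta_j\le C(1+Y^{-2})^{-M/2}\le C\varepsilon^{1/q},\qquad\sum_{|j|>H}(1+|j|)^D\beta_j\le C\varepsilon^{\nu+1}.\tag{14}$$
The first uses $\log(1+Y^{-2})\ge Y^{-2}/2$, and the second uses (10).

**Step 5: the kernel.** Define
$$F_w=\sum_{j\in\mathbb Z^m}\Omega(\sigma_ju)\,G(\sigma_ju,z)$$
on the region $|\sinh u_k|<A_k$, $|z|<A_0$, where $A_0$ is twice the constant in (4). By Step 4, the series converges locally uniformly and is bounded by $T^C$. It is invariant under the group, so it is a function of $z$ and the variables $a_k=\sinh u_k$. This function is holomorphic away from $a_k=\pm i$. Being bounded, it extends holomorphically to the whole polydisc. It is real at real points, since the terms $j$ and $-j$ are conjugate there.

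By (3) and (4), the functions $a_k/A_k$ and $z/A_0$ have norm at most $\frac12$. So (N2) gives $\|F_w(a,z)\|\le T^C$.

At a data point with $|f|\ge\varepsilon/2$, split the series into the terms $j=0$, $0<|j|\le H$ and $|j|>H$. By (11)–(14),
$$\operatorname{sgn}(f)\,F_w\ \ge\ \Omega(u)\Big(|G(u,z)|\big(1-T^C\Delta\varepsilon^{1/q}\big)-T^C\varepsilon^{\nu+1}\Big)\ \ge\ c\,6^{-mM}\varepsilon^\nu,$$
because $\Delta\varepsilon^{1/q}=\varepsilon^{1/(2q)}$. Now (N1) gives $N(\varepsilon)\le T^C6^{2mM}\varepsilon^{-2\nu}$. Since $8\log6<15$, this proves (8). ∎

## Appendix B. Proof of the Lower Bound in Theorem 5

For large $r$, we may take $\varrho=\frac12$ and $\tau=r-1$ in (6). The number $h$ of Section 4.4 is then $r-1$ times a constant that depends only on $\alpha$. Let $\kappa=\lfloor h/9\rfloor-1$, and take $r$ large enough that $\kappa\ge1$.

We show that, for small $\varepsilon$, no separator has margin $\varepsilon^\kappa$. Lemma 6 then gives $N(\varepsilon)\ge\varepsilon^{-2\kappa}/4$, which proves the bound. Suppose instead that (7) holds with $\gamma=\varepsilon^\kappa$ for arbitrarily small $\varepsilon$.

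**Step 1: the averages along the two boundaries are comparable.** Put
$$\lambda=\frac{(\kappa+1)T}{h^2},\qquad\varphi(\zeta)=\frac{e^{-\lambda\zeta^2}}{\int_Ie^{-\lambda t^2}dt},$$
and define
$$R(y)=\int_IJ(y,t)\varphi(t)\,dt,\qquad S(y)=\int_IJ(y,t+i\pi)\varphi(t)\,dt .$$
Both functions are holomorphic and bounded by $1$ on the unit disc. For real $y$ with $\varepsilon'\le|y|\le1$, each integrand has constant sign by (7). Moreover, $\operatorname{sgn}(y)R(y)\ge\gamma$ and $S(y)\le-\gamma$.

For real $t,t'$ we have $|\varphi(t+it')|=e^{\lambda t'^2}\varphi(t)$. Also $2\pi\varphi(h)=O(\sqrt T\varepsilon^{\kappa+1})\le\gamma$. Apply Cauchy's theorem to $J(y,\zeta)\varphi(\zeta)$ on the rectangle with horizontal sides $I$ and $I+i\pi$. Since $J(y,\cdot)$ has constant sign on the upper side,
$$|R(y)|\le e^{\pi^2\lambda}\big(|S(y)|+2\pi\varphi(h)\big)\le2e^{\pi^2\lambda}|S(y)|.$$
Using $\varphi(\zeta-i\pi)$ instead exchanges the roles of $R$ and $S$. Hence
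$$\max\Big\{\Big|\frac{R(y)}{S(y)}\Big|,\Big|\frac{S(y)}{R(y)}\Big|\Big\}\le2e^{\pi^2\lambda}\qquad(\varepsilon'\le y\le1).\tag{15}$$

**Step 2: parity separates them at some scale.** Write $R=\sum_lR_ly^l$ and $S=\sum_lS_ly^l$, and let $c_l=\max(|R_l|,|S_l|)\le1$.

At $y=\sqrt\varepsilon$ we have $\sum_lc_ly^l\ge\varepsilon^\kappa$, while the terms with $l>2\kappa$ sum to at most $2\varepsilon^{\kappa+1/2}$. So the largest term $c_ly^l$ has index at most $2\kappa$. The index of the largest term is nondecreasing in $y$. It therefore takes at most $2\kappa+1$ values on $[\varepsilon',\sqrt\varepsilon]$, an interval of logarithmic length $T/2-O(1)$.

Consequently, one index $l$ gives the largest term throughout a subinterval $[y_0/\Lambda,\ y_0\Lambda]$, where
$$\Lambda=e^{T/(8(\kappa+1))}.$$
Put $V=c_ly_0^l$. Comparing terms at the two endpoints gives $c_{l'}y_0^{l'}\le\Lambda^{-|l'-l|}V$ for every $l'$. Thus
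$$|R(\pm y_0)-R_l(\pm y_0)^l|\le3V/\Lambda,\qquad|S(\pm y_0)-S_l(\pm y_0)^l|\le3V/\Lambda .$$

Suppose that $l$ is even. Since $R(y_0)$ and $R(-y_0)$ have opposite signs, $|R_l|y_0^l\le3V/\Lambda$, and so $|R(y_0)|\le6V/\Lambda$. It also follows that $|S_l|=c_l$, so $|S(y_0)|\ge V/2$. If $l$ is odd, the same holds with $R$ and $S$ exchanged, because $S(y_0)$ and $S(-y_0)$ have the same sign.

In either case, (15) gives $\Lambda/12\le2e^{\pi^2\lambda}$. Take logarithms, divide by $T$, and let $\varepsilon\to0$. We obtain
$$\frac1{8(\kappa+1)}\le\frac{\pi^2(\kappa+1)}{h^2}.$$
Hence $\kappa+1\ge h/(\sqrt8\,\pi)>h/9$, contradicting the choice of $\kappa$. ∎
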